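\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Solve}{\mathrm{Solve}}
\allowdisplaybreaks

\title{Solving Discounted MDPs with Predictions:\\ The Number of Corrections Replaces the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a black-box prediction can reduce the time needed to solve a Discounted Markov Decision Process (DMDP) with $m$ nonzero transition probabilities and effective horizon $H=(1-\gamma)^{-1}$. The prediction is a policy, for instance an optimal policy for a predicted transition matrix. Its error $\kappa$ is the expected discounted number of steps at which a near-optimal policy has to overrule it. We first observe that value iteration and policy iteration, started from the prediction, can need $\Omega(H)$ iterations even if $\kappa\le1$. We then give an algorithm that finds an $\epsilon$-optimal policy in expected time $m^{1+o(1)}\sqrt{1+\kappa}\,\log(2+1/\epsilon)$ whenever $\log H\le m^{o(1)}$. It knows neither $\kappa$ nor $\epsilon$, and it assumes no structure in the transitions. Thus the square root of the prediction error replaces the polynomial dependence on the horizon. A prediction that needs few corrections yields almost-linear time, even if its own value is far from optimal. The main tool is a solver for the regularized Bellman equation whose cost is governed by the $\ell_1$ error of its starting point.
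\end{abstract}

\section{Introduction}

Computing a near-optimal policy of a Markov decision process is a basic task in stochastic control and reinforcement learning \cite{puterman}. A DMDP is a tuple $(\cS,\mathcal A,P,r,\gamma)$. Each state $i$ in the finite set $\cS$ has a finite action set $\mathcal A_i$. Action $a$ earns $r_{i,a}\in[0,1]$ and leads to state $j$ with probability $p(j|i,a)$. We write $N$ for the number of state-action pairs, $m$ for the number of nonzero entries of $P$, and $H=(1-\gamma)^{-1}$. Value iteration takes $\tilde O(mH)$ time. The general methods in the literature that avoid a polynomial dependence on $H$ take time at least quadratic in $|\cS|$.

In practice one has often solved a similar instance already. Lyu, Jiang and Cheung \cite{ljc} model this by a predicted transition matrix $\hat P$ of unknown quality. They ask for an algorithm that gains from a good prediction and is not harmed by a bad one. For the number of samples drawn from a generative model, they show that the minimax bound cannot be improved without knowledge of the prediction error. We ask their question about the other resource, running time, when $P$ is given:

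\begin{quote}
\emph{Can a prediction of unknown quality remove the polynomial dependence on the horizon, while the time stays almost linear in the input size?}
\end{quote}

The answer is yes. Our contributions are the following.

\textbf{Impossibility for Classical Warm Starts.} Section~\ref{sec:imp} gives a prediction that needs a single correction, from which value iteration and policy iteration both take $\Omega(H)$ iterations.

\textbf{Leveraging a Prediction of Unknown Error.} Section~\ref{sec:alg} presents Predict-Extrapolate-Repair (PER). If the prediction needs $\kappa$ corrections, PER finds an $\epsilon$-optimal policy in expected time $m^{1+o(1)}\sqrt{1+\kappa}\,\log(2+1/\epsilon)$ (Theorem~\ref{thm:main}). The horizon enters this bound only through $\kappa$ and powers of $\log H$.

\textbf{Repair at the Cost of the $\ell_1$ Error.} Newton's method solves the regularized Bellman equation quickly from a point that is close to the solution at \emph{every} state. We show that, for a subsolution, it suffices to be close \emph{on average} (Theorem~\ref{thm:repair}).

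Time means arithmetic operations on reals, with $\exp$ and $\ln$ at unit cost. We do not analyze rounding errors, and we do not improve any sample complexity bound. Open questions are collected in Appendix~\ref{app:future}.

\subsection{More about the Prediction}

The prediction is an arbitrary stationary policy $\hat\pi$, possibly randomized. In the setting of \cite{ljc}, it is obtained by solving the model $\hat P$ in advance. For a stationary policy $\pi$, let
\[
c_i(\pi)=\min\{1,\KL(\pi_i\|\hat\pi_i)\},\qquad
\Corr(\pi)=\max_{i\in\cS}\ \mathbb E^{\pi}\Big[\sum_{t\ge0}\gamma^t c_{i_t}(\pi)\ \Big|\ i_0=i\Big].
\]
If both policies are deterministic, $c_i(\pi)$ indicates whether they disagree at $i$. Then $\Corr(\pi)$ counts the corrections along a trajectory of $\pi$.

\begin{definition}
The prediction error at accuracy $\epsilon$ is
\[
\kappa(\epsilon)=\inf\{\Corr(\pi):\ \pi\text{ is }(\epsilon/2)\text{-optimal}\}\in[0,H].
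\]
\end{definition}

The error can be small for a prediction that has a poor value and is wrong at most states. In an optimal stopping problem, ``never stop'' has error at most $1$. In impulse control, the error of ``never intervene'' is at most the expected number of interventions. The algorithm is not told where the corrections are.

\subsection{Techniques Overview: How to Leverage $\hat\pi$?}

We multiply the rewards by $\beta$, charge each policy its relative entropy with respect to a smoothed version of $\hat\pi$, and let $\beta$ grow. At every state the regularized value is convex in $\beta$. Over the range we need, it stays within $\tilde O(1+\kappa)$ of a linear function. If we take steps of relative length $1/K$ and extrapolate linearly, the extrapolation errors at each state therefore sum to $\tilde O((1+\kappa)/K)$. With $K\approx\sqrt{1+\kappa}$, the error is $\tilde O(1)$ on average.

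Different states can have their large errors at different steps, so there may be no step at which Newton's method applies. We need a solver that pays for each state's error separately. Ours keeps a hierarchy of shrinking active sets. Each level retains a harmless part of the Bellman residual and passes the rest to the next level. When an active set becomes too large, one linear solve turns the retained residual into progress proportional to the size of that set.

\subsection{Related Work}

Variance-reduced value iteration \cite{swwy} was improved to time $\tilde O(m+NH^2)$ in \cite{jksw}. The recent account in \cite{gst} also lists the bound $\tilde O(|\cS|N+\sqrt{|\cS|}NH)$, and the interior point bound $\tilde O(|\cS|N+|\cS|^{2.5})$ of \cite{vdb}. Square-root acceleration of value iteration has been proved under reversibility or spectral conditions \cite{ggc,agqs}. In general, methods that only combine Bellman updates need $\Omega(H)$ iterations \cite{ggc,leeryu}. PER is outside that class because it solves linear systems.

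Our work belongs to the study of algorithms with predictions \cite{mv}. Running times that depend on the $\ell_1$ error of a predicted dual solution were obtained for matching in \cite{dinitz}. For MDPs, advice has been used to reduce regret \cite{gm} and samples \cite{ljc}, and an approximate model has been used to speed up value iteration \cite{osvi}. Appendix~\ref{app:credit} credits the techniques that we borrow.

\subsection{Notations}

Products, quotients, inequalities, $\exp$ and $\ln$ of vectors are taken coordinatewise. So are the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)_+$. A scalar added to a vector is added to every coordinate. The notation $\tilde O$ hides polylogarithmic factors. We assume $m\ge2$ and $\gamma\ge1/2$; for smaller $\gamma$, value iteration already takes nearly linear time.

\section{Preliminaries}

\subsection{Value Function and Bellman Equation}

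Let $v^\pi$ be the value vector of a policy $\pi$ and $v^*$ the optimal value vector. A policy is $\epsilon$-optimal if $v^\pi\ge v^*-\epsilon$ at every state. The vector $v^*$ is the fixed point of
\[
(\cT v)_i=\max_{a\in\mathcal A_i}\Big\{r_{i,a}+\gamma\sum_jp(j|i,a)v_j\Big\}.
\]
A \emph{subsolution} of a map $G$ is a vector $v$ with $v\le G(v)$. Subsolutions of $\cT$ are closed under $\vee$. If $v$ is one and $\pi$ is greedy for $v$, then $v\le v^\pi\le v^*$.

\subsection{Binary Instance and Regularized Bellman Equation}

Let $k=\lceil\log_2m\rceil$. We split each step into $3k$ steps with discount $\bar\gamma=\gamma^{1/(3k)}$. In the following trees every leaf has depth $k$ and every inner node has one or two children.
\begin{itemize}
\item State $i$ is the root of a \emph{decision tree} whose leaves are the pairs $(i,a)$. An inner node has one deterministic action per child.
\item Pair $(i,a)$ is the root of a \emph{chance tree} whose leaves are the triples $(i,a,j)$ with $p(j|i,a)>0$. An inner node has one action, and the leaf $(i,a,j)$ is reached with probability $p(j|i,a)$.
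\item The triples ending in $j$ are the leaves of a \emph{merge tree}, traversed deterministically toward its root $j$.
\end{itemize}
The action at $(i,a)$ earns $\gamma^{-1/3}r_{i,a}\in[0,2]$, and all other actions earn $0$. Denote the node set by $\cX$, the rewards by $\bar r$, the transitions by $\bar p$, and put $n=|\cX|$ and $\bar H=(1-\bar\gamma)^{-1}$. Then $m\le n\le3km$ and $H\le\bar H\le3kH$. Every node has at most two successors and two predecessors. The Bellman operator $\bar\cT$ of this binary instance satisfies
\begin{equation}\label{eq:unroll}
(\bar\cT^{3k}V)|_{\cS}=\cT(V|_{\cS}),
\end{equation}
so its optimal value $V^*$ agrees with $v^*$ on $\cS$.

Smooth the prediction to $\pi^0_i=(1-\frac1{2H})\hat\pi_i+\frac1{2H}\mathrm{Unif}(\mathcal A_i)$. Let $\sigma^0$ be the policy of the binary instance that follows the conditional probabilities of $\pi^0$ down the decision trees. It gives every action probability at least $e^{-\ell}$, where $\ell=\ln(2HN)>1$. For $\beta\ge0$ define
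\[
(\cL_\beta u)_s=\ln\sum_a\sigma^0_s(a)\exp\Big(\beta\bar r_{s,a}+\bar\gamma\sum_t\bar p(t|s,a)u_t\Big).
\]
This operator is monotone, is jointly convex in $(\beta,u)$, and satisfies $\cL_\beta(u+c)=\cL_\beta u+\bar\gamma c$ for scalars $c$. Hence it has a unique fixed point $u(\beta)$, which dominates every subsolution.

\begin{lemma}\label{lem:path}
(a) If $\beta>0$ and $u\le\cL_\beta u$, then $u|_\cS/\beta$ is a subsolution of $\cT$.

(b) Every coordinate of $\Delta(\beta):=\beta V^*-u(\beta)$ is nonnegative, nondecreasing and concave in $\beta\ge0$.

(c) If $\pi$ is $\epsilon'$-optimal, then $\Delta(\beta)\le\beta\epsilon'+\ell\,(\Corr(\pi)+k+1)$.
\end{lemma}

Lemma~\ref{lem:path} is proved in Appendix~\ref{app:path}.

\subsection{Linear Systems}

We use one external algorithm: the M-matrix solver of \cite[Theorem~2]{ajss}, run with the nearly linear solver of \cite{ckkpprs}. Let $Q\ge0$ be a $d\times d$ matrix with spectral radius below $1$. The solver returns $h$ with $\|(I-Q)h-b\|_2\le\xi\|b\|_2$. Its time is $d+\mathrm{nnz}(Q)$ times a factor polylogarithmic in $d$, $1/\xi$ and the $\ell_1$ and $\ell_\infty$ norms of $Q$ and $(I-Q)^{-1}$. It is randomized, but its residual can be checked, so we repeat it until it succeeds.

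Put $M=n\bar H+10^6$. By shifting $b$, we obtain a routine $\Solve(Q,b,\xi)$ that returns $h$ with
\begin{equation}\label{eq:solve}
b-\xi\le(I-Q)h\le b .
\end{equation}
In all our calls $\mathrm{nnz}(Q)\le2d$, $\|b\|_\infty\le2$, $\xi\ge M^{-3}$, and the norms above are at most $M^2$. The expected time of a call is thus $d\ln^{O(1)}M$. Note that if $b\ge0$, then also $(I-Q)h_+\le b$.

\section{An Impossibility Result for Classical Warm Starts}\label{sec:imp}

The obvious way to use $\hat\pi$ is to start a standard method from $v^{\hat\pi}$. A simple example shows that this does not benefit from a small $\kappa$.

\begin{theorem}\label{thm:imp}
For every even $H\ge4$ there are a DMDP with $m=O(H)$ and a prediction with $\kappa(\epsilon)\le1$ for all $\epsilon$, with the following property. Value iteration started at $v^{\hat\pi}$ and policy iteration started at $\hat\pi$ both need at least $H/2-1$ iterations before the greedy policy is $(1/4)$-optimal.
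\end{theorem}

The proof is in Appendix~\ref{app:imp}. Both methods overrule the prediction at every decision in their first iteration, and then undo this one state at a time. PER instead keeps the prediction as a reference throughout and charges for every deviation from it.

\section{Leveraging a Black-Box Prediction}\label{sec:alg}

PER is displayed in Algorithm~\ref{alg:per}. Section~\ref{sec:levels} introduces the levels of its subroutine \textsc{Repair}, and Section~\ref{sec:desc} describes that subroutine. Section~\ref{sec:analysis} states the guarantees, and Section~\ref{sec:sketch} outlines the main proof. The only parameter is the number of levels, an integer $L$ with $1\le L\le\ln(mH)$.

\begin{algorithm}[htb]
\caption{Predict-Extrapolate-Repair (PER)}\label{alg:per}
\begin{algorithmic}[1]
\State \textbf{Input:} a DMDP, a prediction $\hat\pi$, and $L$.
\State Build the binary instance and $\sigma^0$. Set $v\gets0\in\mathbb R^\cS$.
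\For{all $K\in\{1,2,4,\dots\}$ with $K\le2\sqrt{1+H}$, sharing time equally,}
\State Let $\rho=1+1/K$, $\beta_t=\rho^t/(4\bar H)$, and $u_0=u_1=0$.
\For{$t=1,2,\dots$}
\State $\hat u_{t+1}\gets u_t+\rho(u_t-u_{t-1})-2$.
\State $u_{t+1}\gets\textsc{Repair}(\beta_{t+1},\hat u_{t+1})$.
\State $v\gets v\vee(u_{t+1}|_\cS/\beta_{t+1})$, without interruption.
\EndFor
\EndFor
\State \textbf{Output}, whenever requested: a policy that is greedy for $v$.
\end{algorithmic}
\end{algorithm}

\subsection{Residual Maps}\label{sec:levels}

\textsc{Repair} receives $\beta$ and a subsolution $u$ of $\cL_\beta$. It works in exponential coordinates, with the map
\[
F_s(W)=\exp\big((\cL_\beta\ln W)_s\big)=\sum_a\sigma^0_s(a)e^{\beta\bar r_{s,a}}\prod_tW_t^{\bar\gamma\bar p(t|s,a)} .
\]
Put $B=e^u/2$. Level $i\in\{0,\dots,L-1\}$ stores three vectors on $\cX$: an increment $w^i\ge0$, retained fractions $\theta^i\in[0,1]^\cX$, and thresholds $\tau^i\ge0$. They define the maps
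\begin{equation}\label{eq:G}
G^0(w)=F(B+w)-B,\qquad G^{i+1}(d)=(1-\theta^i)\big(G^i(w^i+d)-w^i\big).
\end{equation}
Thus level $i$ retains a fraction $\theta^i$ of its residual and passes the rest to level $i+1$. We write
\[
\bar w^i=\sum_{j\ge i}w^j,\qquad B^i=B+\sum_{j<i}w^j,\qquad W=B^i+\bar w^i,\qquad y^i=G^i(\bar w^i),
\]
with $\bar w^L=0$. The vector $W$ is the current solution. Since $y^0=F(W)-B$ and $y^{i+1}=(1-\theta^i)(y^i-w^i)$, all the values $y^i_s$ at a node $s$ can be computed in $O(L)$ time. They always refer to the current data. The \emph{active sets} are $\cX_0=\cX$ and $\cX_{i+1}=\{s:\theta^i_s<1\}$.

\subsection{Algorithm Description}\label{sec:desc}

\textsc{Repair} is displayed in Algorithm~\ref{alg:repair}. It uses the constants
\[
R=\lceil n^{1/L}\rceil,\quad n_i=R^{L-i},\quad\Lambda=1+\ln(2n),\quad\vartheta=\frac1{24L\Lambda},\quad\zeta=M^{-3}.
\]
Whenever level $i$ retains more than its threshold at a node, Line~\ref{ln:adjust} lowers the retained fraction. We call this an \emph{adjustment}. When $\cX_{i+1}$ reaches its capacity $n_{i+1}$, the deeper levels are merged into level $i$. Vectors of level $i$ are stored only on $\cX_i$.

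\begin{algorithm}[htb]
\caption{\textsc{Repair}$(\beta,u)$}\label{alg:repair}
\begin{algorithmic}[1]
\State Set $w^0\gets B$, $\theta^i\gets\one$ for all $i$, and $w^i,\tau^i\gets0$ for $i\ge1$.
\State Call \textsc{Linearize}$(0)$ and put all nodes in a queue.
\While{the queue is not empty}
\State Remove a node $s$ from the queue.
\For{$i=0,\dots,L-1$}
\State \textbf{if} $\theta^i_s(y^i_s-w^i_s)>\tau^i_s$ \textbf{then} $\theta^i_s\gets\tau^i_s/\big(2(y^i_s-w^i_s)\big)$.\label{ln:adjust}
\EndFor
\State \textbf{if} $|\cX_{i+1}|=n_{i+1}$ for some $i$ \textbf{then} \textsc{Merge} the smallest such $i$.
\EndWhile
\State Set $u'\gets\ln W$.
\For{$\lceil\log_2(2\bar H)\rceil$ rounds}
\State Let $J$ be the Jacobian of $\cL_\beta$ at $u'$.
\State $u'\gets u'+\Solve\big(J,\ \cL_\beta u'-u',\ 1/(4\bar H^2)\big)_+$.
\EndFor
\State \Return $u'$.
\Statex
\Procedure{Merge}{$i$}\Comment{computed on the support of $w^i$}
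\State $e\gets\tau^i\one_{\cX_{i+1}}/(2w^i)$, \ $h\gets\Solve(Q^i,e,\zeta)_+$, \ $g\gets(\bar w^i/w^i-1)\wedge1$.
\State $z\gets w^i/\big(1-(g+h)/4\big)$, extended by zero.
\State $w^i\gets y^i\vee z$ on all of $\cX_i$.
\State Reset $\theta^j\gets\one$ for $j\ge i$, and $w^j,\tau^j\gets0$ for $j>i$.
\State Call \textsc{Linearize}$(i)$. Enqueue $\cX_i$ and its predecessors.
\EndProcedure
\Procedure{Linearize}{$i$}\Comment{computed on the support of $w^i$}
\State $Q^i_{st}\gets w^i_t\,\partial_tG^i_s(w^i)/G^i_s(w^i)$.
\State $x^i\gets\Solve((Q^i)^\top,2\cdot\one,1)$, \ $\tau^i\gets\vartheta w^i/x^i$, extended by zero.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Running Time}\label{sec:analysis}

We begin with the guarantee for \textsc{Repair}, proved in Appendix~\ref{app:repair}.

\begin{theorem}\label{thm:repair}
If $u\le\cL_\beta u$, then \textsc{Repair}$(\beta,u)$ returns $u'$ with $0\le\cL_\beta u'-u'\le1/\bar H$ in expected time
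\[
n^{1/L}(\ln M)^{O(L)}\,\big(n+\|u(\beta)-u\|_1\big).
\]
\end{theorem}

Combining it with Lemma~\ref{lem:path} gives our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every DMDP, every prediction $\hat\pi$ and every $\epsilon\in(0,H]$. The output of PER is $\epsilon$-optimal from some time on, and the expectation of that time is at most
\[
\Gamma\, m\,\sqrt{1+\kappa(\epsilon)}\,\ln(2+1/\epsilon),\qquad\text{where }\ \Gamma=m^{1/L}\ln^{CL}(mH).
\]
\end{theorem}

Some remarks are in order. First, for fixed $L$ the bound is $\tilde O(m^{1+1/L}\sqrt{1+\kappa(\epsilon)})$. Taking $L$ of order $\sqrt{\ln m/\ln\ln(mH)}$ gives $\Gamma=m^{o(1)}$ whenever $\ln H\le m^{o(1)}$. Second, a single run satisfies the bound for all $\epsilon$. If a certificate is wanted, one can stop as soon as $\cT v-v\le\epsilon/H$, which happens within the bound for accuracy $\epsilon/H$. Third, PER is robust: since $\kappa(\epsilon)\le H$, even an adversarial prediction costs only a factor $O(\sqrt H)$.

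The next two corollaries are proved in Appendix~\ref{app:cor}. The first uses the error $\Dist=\max_{i,a}\sum_j|\hat p(j|i,a)-p(j|i,a)|$ of \cite{ljc}.

\begin{corollary}\label{cor:matrix}
Let $\hat\pi$ be a deterministic optimal policy for the predicted matrix $\hat P$, with predicted value $\hat v$. Suppose that in the predicted model every other action has advantage at most $-\hat g<0$. Then Theorem~\ref{thm:main} holds with
\[
\kappa(\epsilon)\le H\min\Big\{1,\ \frac{(\max_i\hat v_i-\min_i\hat v_i)\,\Dist}{\hat g}\Big\}.
\]
\end{corollary}

Now suppose that several deterministic predictions are given. A \emph{switching policy} carries the index of one of them. Depending on the state and the index, it either follows that prediction or \emph{intervenes} by choosing any action and any new index.

\begin{corollary}\label{cor:library}
Given $b$ predictions, suppose that some switching policy is $(\epsilon/2)$-optimal and makes at most $\kappa$ expected discounted interventions, from every state and index. Then an $\epsilon$-optimal policy is found within the bound of Theorem~\ref{thm:main}, with $b^2m$ in place of $m$ and $\kappa$ in place of $\kappa(\epsilon)$.
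\end{corollary}

\subsection{Sketch Proof for Theorem~\ref{thm:repair}}\label{sec:sketch}

The matrix $Q^i$ describes a killed Markov chain. Up to a factor $2$, the number $x^i_s$ counts the visits to $s$ when one walk is started from every node. The thresholds are proportional to $1/x^i$, and this has two effects.

\emph{Retained residual is harmless.} An entropy argument gives $(I-Q^i)^{-1}(1/x^i)\le\Lambda$, however long the chain lives. Together with the concavity of $G^i$, this shows that each level loses only a factor $1-1/(2L)$. When the queue is empty, $W$ is within a factor $2$ of the solution, and Newton's method finishes.

\emph{Retained residual is valuable.} Each node of $\cX_{i+1}$ retains at least half of its threshold. Releasing this amount raises $\sum_s\ln w^i_s$ by $\Omega(\vartheta)$ per node, because the factors $x^i_s$ cancel. So a merge costs $\tilde O(Rn_{i+1})$ and gains $\Omega(\vartheta n_{i+1})$. The total gain available at a level is the initial $\ell_1$ error plus a polylogarithmic amount per activated node. Hence the work grows by only a polylogarithmic factor from one level to the next.

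\appendix

\section{More Detailed Discussions on Existing Works}\label{app:credit}

Regularizing by the relative entropy to a reference policy is standard \cite{todorov,rst}, and the curve $u(\beta)$ is essentially the value-information trade-off of \cite{rst}. The concavity of regularized Bellman operators in exponential coordinates is used in \cite{gcp}. Fast local convergence of soft policy iteration is shown in \cite{cen}. Our outer loop is a predictor-corrector method.

Working only where the residual exceeds a threshold is the idea of prioritized sweeping \cite{ma} and of the divisible sandpile \cite{lp}. Rebuilding a hierarchy of shrinking structures is common in dynamic graph algorithms, for example in \cite{flow}. Obstacle problems on undirected graphs, which correspond to reversible optimal stopping, are solved in nearly linear time by a different recursion in \cite{cpw}. The proof of Lemma~\ref{lem:entropy} is in the spirit of the entropy method for random walks \cite{bdky}, and identity \eqref{eq:dirichlet} is the classical Feynman parametrization. To our knowledge, Theorems~\ref{thm:repair} and~\ref{thm:main} do not appear in the literature.

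\section{Proof for Section~\ref{sec:imp}}\label{app:imp}

Let $d=H/2$. The states are $0,1,\dots,d$, and state $0$ is absorbing with reward $0$. At $i\ge1$, the action \emph{go} earns $0$ and moves to $i+1$, or to $0$ if $i=d$. The action \emph{stop} moves to $0$ and earns $1/4$ if $i<d$ and $1$ if $i=d$. Since $\gamma^{d-1}>1/2$, it is optimal to go to $d$ and stop there. Let $\hat\pi$ always go. Then $\kappa(\epsilon)\le1$ and $v^{\hat\pi}=0$.

By induction, after $t\ge1$ iterations both methods hold the vector equal to $\gamma^{d-i}$ for $i>d-t$ and to $1/4$ for $1\le i\le d-t$. For $t\le d-2$, the greedy policy stops at state $1$ and loses more than $1/4$. \qed

\section{Proofs for the Algorithm}

\subsection{Proof for Lemma~\ref{lem:path}}\label{app:path}

(a) We have $\cL_\beta u\le\beta\bar\cT(u/\beta)$. So $V=u/\beta$ satisfies $V\le\bar\cT V\le\bar\cT^{3k}V$, and \eqref{eq:unroll} applies.

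(b) For a policy $\sigma$ of the binary instance, let $V^\sigma$ be its value and let $E^\sigma$ be the expected discounted sum of $\KL(\sigma_s\|\sigma^0_s)$ along its trajectory. The Gibbs variational formula gives $u(\beta)=\max_\sigma(\beta V^\sigma-E^\sigma)$. Hence
\[
\Delta(\beta)=\min_\sigma\{\beta(V^*-V^\sigma)+E^\sigma\}.
\]
This is a minimum of affine functions with nonnegative coefficients.

(c) The quantity $\KL(\pi_i\|\pi^0_i)$ is at most $\ell$, and also at most $\KL(\pi_i\|\hat\pi_i)+1/H$. So it is at most $\ell c_i(\pi)+1/H$. Lift $\pi$ to a policy $\sigma$ by conditional probabilities. By the chain rule, the expected relative entropy collected in the decision tree of $i$ is $\KL(\pi_i\|\pi_i^0)$. Therefore $\Delta_i(\beta)\le\beta\epsilon'+\ell\,\Corr(\pi)+1$ for $i\in\cS$.

At any node $s$, keep only the term of an optimal action in $\cL_\beta$. This shows that $\Delta_s$ is at most the largest value of $\Delta$ at a successor, plus $\ell$ if $s$ has two actions. At most $k$ such nodes are met before the next node of $\cS$. \qed

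\subsection{Auxiliary Results}

Call $g:\mathbb R^\cX_{\ge0}\to\mathbb R_{\ge0}$ \emph{admissible} if $g(w)=b+\alpha(F_s(A+w)-F_s(A))$ for a node $s$, a vector $A>0$ and scalars $\alpha,b\ge0$.

\begin{lemma}\label{lem:adm}
An admissible $g$ is nondecreasing, concave and supermodular, the last meaning $g(w\vee w')+g(w\wedge w')\ge g(w)+g(w')$. Suppose $g(w)>0$ and let $q_t=w_t\partial_tg(w)/g(w)$. Then $q\ge0$, $\sum_tq_t\le1$, and for every vector $z>0$,
\[
\frac{g(w)}{1+q^\top(1/z-1)}\ \le\ g(wz)\ \le\ g(w)\big(1+q^\top(z-1)\big).
\]
\end{lemma}

\begin{proof}
A monomial with nonnegative exponents of sum at most $1$ is nondecreasing and concave, and its mixed second derivatives are nonnegative. This gives the first claim. The upper bound is the tangent inequality at $w$. Evaluating the tangent at $0$ gives $w^\top\nabla g(w)\le g(w)$, that is, $\sum_tq_t\le1$.

The lower bound can be written as
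\[
g(wz)\ge\frac{g(w)^2}{g(w)+\nabla g(w)^\top(w/z-w)} .
\]
By the Cauchy-Schwarz inequality, this is preserved under nonnegative combinations and mixtures. (A term with $g(w)=0$ has $w\nabla g(w)=0$ and can be dropped.) It holds for constants, so it remains to treat one monomial. Add a coordinate fixed at $1$, so that the positive exponents $p_t$ sum to $1$. Then
\begin{equation}\label{eq:dirichlet}
\prod_tW_t^{p_t}=\mathbb E\Big[\Big(\sum_t\xi_t/W_t\Big)^{-1}\Big],\qquad\xi\sim\mathrm{Dirichlet}(p).
\end{equation}
Indeed, let $Y_t$ be independent $\mathrm{Gamma}(p_t)$ variables. Their sum is a standard exponential variable independent of $\xi=Y/\sum_tY_t$, so both sides equal $\mathbb E\exp(\sum_t(1-1/W_t)Y_t)$.

Hence we may assume $g(w)=\mu(A+w)-\mu(A)>0$ with $\mu(W)=(\sum_t\xi_t/W_t)^{-1}$. For $c=1/\mu(A)$ and $y>0$, a direct calculation gives
\[
\frac1{g(w/y)}=\frac{c^2}{\Sigma(y)}-c,\qquad\Sigma(y)=\sum_t\frac{\xi_tw_t}{A_t(A_ty_t+w_t)} .
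\]
The function $1/\Sigma$ is a multiple of a harmonic mean of positive affine functions, so it is concave. The tangent inequality for $1/g(w/y)$ at $y=\one$, evaluated at $y=1/z$, is the lower bound.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $Q$ be a substochastic matrix of dimension at most $n$ with spectral radius below $1$. Suppose that $q=(I-Q^\top)x$ satisfies $1\le q\le2$. Then $x\ge1$ and $(I-Q)^{-1}(1/x)\le\Lambda$.
\end{lemma}

\begin{proof}
Clearly $x\ge q\ge1$. Fix $s$, let $\delta$ be its indicator vector, and put $y=(I-Q^\top)^{-1}\delta$ and $f=y/x\in[0,1]$. We must bound $\sum_tf_t$. We have $y_t=\delta_t+\sum_jy_jQ_{jt}$, and we put
\[
\tilde x_t=\delta_t+\sum_jx_jQ_{jt}=x_t-q_t+\delta_t .
\]
Terms containing a factor $y_j=0$ are read as zero. The log-sum inequality gives $y_t\ln(y_t/\tilde x_t)\le\sum_jy_jQ_{jt}\ln f_j$. Also $\ln(x_t/\tilde x_t)\ge(q_t-\delta_t)/x_t$. Therefore
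\[
y_t\ln f_t+f_t(q_t-\delta_t)\le\sum_jy_jQ_{jt}\ln f_j .
\]
Sum over $t$ and put $\nu=\one-Q\one\ge0$. Since $y^\top\nu=1$ and $x^\top\nu=\|q\|_1\le2n$, Jensen's inequality yields
\[
\sum_tf_t\le\sum_tf_tq_t\le f_s+\sum_jy_j\nu_j\ln\frac{x_j}{y_j}\le1+\ln(2n).\qedhere
\]
\end{proof}

\subsection{Proof for Theorem~\ref{thm:repair}}\label{app:repair}

Since $L\le\ln M$, $\Lambda\le2\ln M$ and $M\ge10^6$, we have $\vartheta\ge1/(48\ln^2M)\ge4/M$.

\medskip\noindent\textbf{Step 1: Invariants.}
In Steps 1--4 we show by induction that $W$ never decreases and that the following hold at every level $i<L$, between any two adjustments or merges.
\begin{enumerate}
\item[(I1)] $w^i\le G^i(w^i)$.
\item[(I2)] If $s\in\cX_{i+1}$, then $\theta^i_s\le1/2$, \ $y^i_s-w^i_s>\tau^i_s$, and $\theta^i_s(y^i_s-w^i_s)\ge\tau^i_s/2$.
\item[(I3)] If $w^i\ne0$, then $Q^i$ is substochastic and $\|\sum_{p\ge0}(Q^i)^p\|_\infty\le M^2/(2n)$. Consequently $\|x^i\|_1\le M^2$.
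\end{enumerate}
Initially $F(2B)\ge2B$, so (I1) holds, and $F(B)=2^{-\bar\gamma}F(2B)\ge B$. Invariant (I2) is initially void, and (I3) is shown in Step 4. We record four consequences of the invariants.

First, by \eqref{eq:G}, (I1) and induction on $i$, every $G^i_s$ is admissible with $A=B^i$.

Second, $G^i_s$ vanishes for $s\notin\cX_i$. So $\cX_i$ contains both $\cX_{i+1}$ and the support of $w^i$.

Third, $y^i\ge G^i(w^i)\ge w^i$. Downward induction from $\bar w^L=0\le y^L$ then gives
\begin{equation}\label{eq:slack}
y^i-\bar w^i=\theta^i(y^i-w^i)+(y^{i+1}-\bar w^{i+1})\ \ge\ \theta^i(y^i-w^i)\ \ge\ 0 .
\end{equation}
For $i=0$ this says $W\le F(W)$, so $W\le e^{u(\beta)}$.

Fourth,
\begin{equation}\label{eq:floor}
y^i_s\ge\zeta^{i+1}F_s(W)\ge\zeta^LB^i_s\qquad\text{for }s\in\cX_i,\ i<L .
\end{equation}
For $i=0$ this follows from $F(W)\ge W\ge2B$. For $s\in\cX_{i+1}$, (I2) and (I3) give $y^i_s-w^i_s\ge\vartheta M^{-2}w^i_s$. Hence $y^i_s-w^i_s\ge\vartheta M^{-2}y^i_s/2$ and $y^{i+1}_s\ge\vartheta M^{-2}y^i_s/4\ge\zeta y^i_s$. Note that \eqref{eq:floor} uses (I2) and (I3) only at levels $j<i$.

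\medskip\noindent\textbf{Step 2: Adjustments.}
An adjustment lowers some $\theta^j_s$. By \eqref{eq:G}, this adds a nonnegative nondecreasing function to $G^i_s$ for each $i>j$, and it changes neither $W$ nor the other maps. So (I1) is preserved and no $y^i$ decreases. Invariant (I2) holds at the adjusted pair by Line~\ref{ln:adjust}, and it persists at the other pairs.

Fix a level $i$ and drop its index. Let $X$ be the support of $w$. For $s\in X$, let $\tilde G_s$ be the function $G_s$ as it was at the last call of \textsc{Linearize}$(i)$, scaled so that $\tilde G_s(w)=w_s$. By (I1) the scaling factor is at most $1$. Since that call, $G$ has changed only through adjustments. Therefore
\begin{equation}\label{eq:dom}
G_s-\tilde G_s\ \text{ is nonnegative and nondecreasing for }s\in X .
\end{equation}
For a positive vector $\omega$ on $X$, Lemma~\ref{lem:adm} gives
\begin{equation}\label{eq:tangent}
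\frac{w}{1+Q(1/\omega-1)}\le\tilde G(w\omega)\le w\big(1+Q(\omega-1)\big)\qquad\text{on }X .
\end{equation}

\medskip\noindent\textbf{Step 3: Merges.}
Consider \textsc{Merge}$(i)$, with all symbols denoting values before $w$ is overwritten. We have $(I-Q)h\le e\le\vartheta/(2x)$, so $0\le h\le1$ by Lemma~\ref{lem:entropy}. Thus $f=(g+h)/4$ lies in $[0,1/2]$, and $z=w/(1-f)\le2w$. Note that $\bar w\wedge2w=w(1+g)$. On $X$ define
\[
\eta=\frac{y-\tilde G(\bar w\wedge2w)}{w},
\]
which is nonnegative by \eqref{eq:dom}. By \eqref{eq:slack} and (I2), $y\ge\bar w+we$. With the upper bound in \eqref{eq:tangent}, this gives
\[
w(1+g+e)\le y\le w(\eta+1+Qg).
\]
So $(I-Q)g+e\le\eta$, and therefore $(I-Q)f\le\eta/4$. The lower bound in \eqref{eq:tangent} now yields
\begin{equation}\label{eq:z}
z-\tilde G(z)\le\frac{w\,(f-Qf)}{(1-f)(1-Qf)}\le w\eta .
\end{equation}
By \eqref{eq:dom}, supermodularity and $z\le2w$, in this order,
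\begin{align*}
G(\bar w\vee z)-G(\bar w)&\ge\tilde G(\bar w\vee z)-\tilde G(\bar w)\\
&\ge\tilde G(z)-\tilde G(\bar w\wedge z)\ \ge\ \tilde G(z)-\tilde G(\bar w\wedge2w)
\end{align*}
on $X$. Since $G(\bar w)=y$, this and \eqref{eq:z} give $G(\bar w\vee z)\ge\tilde G(z)+w\eta\ge z$ on $X$. Off $X$ we have $z=0$.

The new increment $w^+=y\vee z$ is at least $\bar w\vee z$ by \eqref{eq:slack}. Hence $G(w^+)\ge y\vee z=w^+$, which is (I1). Since $w^+\ge\bar w$, the vector $W$ does not decrease. So $y^j$ does not decrease for $j<i$, and (I2) persists at those levels. The deeper levels are reset and satisfy the invariants trivially.

We also record the gain. Let $a=|X\cap\cX_{i+1}|$ and $q=(I-Q^\top)x$, and let $\tilde h$ be the output of $\Solve$, so that $h=\tilde h_+$. If $a\ge1$, then \eqref{eq:solve} gives
\[
2\|h\|_1\ge q^\top\tilde h=x^\top(I-Q)\tilde h\ge x^\top e-\zeta\|x\|_1\ge\frac{\vartheta a}2-\frac1M\ge\frac{\vartheta a}4 .
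\]
Since $\ln(w^+/w)\ge f\ge h/4$ on $X$, in all cases
\begin{equation}\label{eq:gain}
\sum_{s\in X}\ln\frac{w^+_s}{w_s}\ge\frac{\vartheta a}{32}.
\end{equation}

\medskip\noindent\textbf{Step 4: Linearization.}
When \textsc{Linearize}$(i)$ is called, $W=B^i+w$ and $y=G(w)$, and the support of $w$ is $\cX_i$. The matrix $Q$ is substochastic by Lemma~\ref{lem:adm}. By \eqref{eq:G} and induction on $i$,
\[
G_s(d)=\alpha_sF_s(B^i+d)-b_s,\qquad\text{with }0\le\alpha_s\le1\text{ and }0\le b_s\le B^i_s .
\]
For $s\in\cX_i$ let $\phi_s=y_s/(y_s+b_s)=y_s/(\alpha_sF_s(W))$. Then $\zeta^L\le\phi_s\le1$ by \eqref{eq:floor}. Moreover $w_s/W_s\le\phi_s$, because $w_s\le y_s$ and $b_s\le B^i_s$. The matrix $J_{st}=W_t\partial_tF_s(W)/F_s(W)$ has row sums $\bar\gamma$, and
\[
Q_{st}=J_{st}\,\frac{w_t/W_t}{\phi_s}\le J_{st}\,\frac{\phi_t}{\phi_s}.
\]
Therefore $Q^p\one\le\min\{1,\bar\gamma^p\zeta^{-L}\}$. The sum over $p$ is at most $\bar H(3L\ln M+2)\le\bar HM/2\le M^2/(2n)$. This proves (I3) and completes the induction.

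\medskip\noindent\textbf{Step 5: Running time of the main loop.}
An iteration adds at most one node to each active set, and a merge at level $i$ empties $\cX_j$ for all $j>i$. Hence $|\cX_i|\le n_i$ at all times. A merge at level $i$, including the later processing of the nodes that it enqueues, thus takes expected time $n_i\ln^{O(1)}M$.

Consider any finite part of the run, and let $N_i$ be its number of merges at level $i$. The merges at levels $j<i$ cut it into $1+\sum_{j<i}N_j$ \emph{epochs} of level $i$. Within an epoch $B^i$ is fixed, and we use the potential
\[
\Phi=\sum_s\ln\Big(1+\frac{w^i_s}{\zeta^LB^i_s}\Big).
\]
By \eqref{eq:floor} and the initialization, each $w^i_s$ is either $0$ or at least $\zeta^LB^i_s$. In a merge at level $i$, the term of a node $s\in X$ therefore grows by at least $\frac12\ln(w^+_s/w_s)$. The term of a node of $\cX_{i+1}\setminus X$ grows by at least $\ln2$. By \eqref{eq:gain}, the merge raises $\Phi$ by at least $\vartheta n_{i+1}/64$.

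On the other hand,
\[
0\le\Phi\le3Ln_i\ln M+\sum_s\ln(W_s/B^i_s).
\]
For $i\ge1$, the vector $B^i$ is the value of $W$ at the start of the epoch. Since $W$ increases from $e^u$ and stays below $e^{u(\beta)}$, the last sum adds up over all epochs to at most $\|u(\beta)-u\|_1$. Level $0$ has one epoch, and there the sum is at most $\|u(\beta)-u\|_1+n\ln2$.

Put $Z_i=\|u(\beta)-u\|_1+n_0+\sum_{j<i}N_jn_{j+1}$. Using $n_i\le n_0$, and $n_i\le n_{j+1}$ for $j<i$, we obtain
\[
\frac{\vartheta}{64}\,N_in_{i+1}\le(1+3L\ln M)\,Z_i .
\]
Hence $Z_{i+1}\le O(\ln^4M)\,Z_i$, whatever vectors $\Solve$ returns. So the loop terminates. As $n_i=Rn_{i+1}$, its expected time is at most $RZ_L\ln^{O(1)}M$. This is the claimed bound, because $R\le2n^{1/L}$ and $n_0\le2^Ln$.

\medskip\noindent\textbf{Step 6: The main loop ends within a factor $2$.}
Right after a node $s$ is processed,
\begin{equation}\label{eq:stable}
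\theta^i_s(y^i_s-w^i_s)\le\tau^i_s\qquad\text{for all }i<L .
\end{equation}
Adjustments at other nodes do not affect this, and a merge enqueues every node that it affects. So at termination \eqref{eq:stable} holds at all nodes. Also $\cX_L$ is empty, since $n_L=1$.

Let $\lambda=1/(2L)$ and $C_i=(1-\lambda)^{i-L}\in[1,2]$. We claim that every subsolution $Y\ge0$ of $G^i$ satisfies $Y\le C_i\bar w^i$. This is true for $i=L$, as $G^L=0$. Assume it for $i+1$, and again drop the index $i$.

Let $\psi=(I-Q)^{-1}(1/x)/\Lambda$, so that $0\le\psi\le1$ by Lemma~\ref{lem:entropy}. Let $z=w/(1+\psi)$ on $X$ and $z=0$ elsewhere. By \eqref{eq:dom} and \eqref{eq:tangent},
\[
G(z)-z\ge\frac{w\,(\psi-Q\psi)}{(1+\psi)(1+Q\psi)}\ge\frac{w}{4\Lambda x}=\frac{3\tau}{\lambda}\qquad\text{on }X .
\]
The inequality $G(z)-z\ge3\tau/\lambda$ also holds off $X$, where $z=\tau=0$. For $c\in[0,1]$ put
\[
Y^c=c(1-\lambda)Y+\lambda z,\qquad d^c=(Y^c-w)_+ .
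\]
Concavity and $G(0)\ge0$ give $G(Y^c)\ge Y^c+3\tau$. The map $\Psi(d)=G(w+d)-w$ is nonnegative, nondecreasing and concave. We show that
\begin{equation}\label{eq:boot}
\theta\,\Psi(d^c)\le3\tau\quad\Longrightarrow\quad d^c\le C_{i+1}\bar w^{i+1}\ \text{ and }\ \theta\,\Psi(d^c)\le2\tau .
\end{equation}
Assume the left side. Wherever $d^c>0$,
\[
d^c=Y^c-w\le\Psi(d^c)-3\tau\le(1-\theta)\Psi(d^c)=G^{i+1}(d^c).
\]
So $d^c$ is a subsolution of $G^{i+1}$, and $d^c\le C_{i+1}\bar w^{i+1}$ by the induction hypothesis. Concavity and \eqref{eq:stable} then give $\theta\,\Psi(d^c)\le2\theta\,\Psi(\bar w^{i+1})=2\theta(y-w)\le2\tau$. This proves \eqref{eq:boot}.

For $s\notin X$, the function $\theta_s\Psi_s$ vanishes identically. Indeed, either $s\notin\cX_i$ and $G_s=0$, or $y_s>0=\tau_s$ and \eqref{eq:stable} forces $\theta_s=0$. If $X$ is not empty, the function $c\mapsto\max_{s\in X}\theta_s\Psi_s(d^c)/\tau_s$ is continuous. It is at most $1$ at $c=0$, where $d^0=0$, and by \eqref{eq:boot} it takes no value in $(2,3]$. So the left side of \eqref{eq:boot} holds at $c=1$, and
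\[
(1-\lambda)Y\le Y^1\le w+d^1\le C_{i+1}\bar w^i .
\]
This proves the claim. Applying it to the fixed point $Y=e^{u(\beta)}-B$ of $G^0$ gives $e^{u(\beta)}\le2W$.

\medskip\noindent\textbf{Step 7: The final Newton steps.}
Let $u'$ be a subsolution of $\cL_\beta$ with $D=u(\beta)-u'\le\ln2$, as is the case for $u'=\ln W$. Its residual $b=\cL_\beta u'-u'$ satisfies $0\le b\le D$. The tangent inequality for the concave map $F$ at $e^{u'}$ gives $e^{D-b}\le1+J(e^D-1)$. Hence
\[
(I-J)(e^D-1)\le e^D(1-e^{-b})\le2b,\qquad\text{so}\qquad D\le2(I-J)^{-1}b .
\]
The step $h$ of the algorithm satisfies $h\ge0$, $(I-J)h\le b$ and $h\ge(I-J)^{-1}b-1/(4\bar H)$. By convexity, $\cL_\beta(u'+h)\ge u'+b+Jh\ge u'+h$. So the new iterate is a subsolution, and its error is at most $D\wedge(D/2+1/(4\bar H))$. After $\lceil\log_2(2\bar H)\rceil$ rounds the error, and hence the residual, is at most $1/\bar H$. These rounds take expected time $n\ln^{O(1)}M$. \qed

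\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

Fix $K$, and write $\mathrm{res}(\beta,u)=\cL_\beta u-u$. We first show by induction that
\begin{equation}\label{eq:res}
0\le\mathrm{res}(\beta_t,u_t)\le1/\bar H,\qquad\text{and hence}\qquad0\le u(\beta_t)-u_t\le1 .
\end{equation}
For $t=0,1$ this holds because $0\le\beta_t\bar r\le1/\bar H$. For $t\ge1$,
\[
(\beta_{t+1},\hat u_{t+1}+2)=(1+\rho)(\beta_t,u_t)-\rho(\beta_{t-1},u_{t-1}).
\]
Joint convexity and $\rho\le2$ give $\mathrm{res}(\beta_{t+1},\hat u_{t+1}+2)\ge-2/\bar H$. Subtracting $2$ from the vector raises the residual by $2/\bar H$. So $\hat u_{t+1}$ is a subsolution, and Theorem~\ref{thm:repair} gives \eqref{eq:res} for $t+1$. By Lemma~\ref{lem:path}(a), $v$ is always a subsolution of $\cT$. As $v$ never decreases, it suffices to bound the time until $v\ge v^*-\epsilon$.

Write $\kappa=\kappa(\epsilon)$ and $A=\ell(\kappa+k+2)$. Choose an $(\epsilon/2)$-optimal policy $\pi$ with $\Corr(\pi)\le\kappa+1$. Lemma~\ref{lem:path}(c) gives $\Delta(\beta)\le\beta\epsilon/2+A$. Let $T$ be the first index with $\beta_T\ge2(A+1)/\epsilon$. Since $\epsilon\le H$, we have $T\ge2$ and $\beta_T\le4(A+1)/\epsilon$. Consequently
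\[
\Delta(\beta_T)\le5A,\qquad T=O\big(K\ln(mH)\ln(2+1/\epsilon)\big).
\]
Once $u_T$ has been computed, \eqref{eq:res} gives
\[
v^*-v\le\frac{\Delta(\beta_T)|_\cS+1}{\beta_T}\le\epsilon .
\]

It remains to add up the extrapolation errors. Let $\beta\mapsto a_t+\beta b_t$ be the affine function that agrees with $\Delta$ at $\beta_t$ and $\beta_{t+1}$. We have $\beta_{t+1}-\beta_t=\rho(\beta_t-\beta_{t-1})=\beta_t/K$, and consecutive affine functions meet at $\beta_t$. Therefore
\[
u(\beta_{t+1})-u(\beta_t)-\rho\big(u(\beta_t)-u(\beta_{t-1})\big)=\frac{\beta_t}K(b_{t-1}-b_t)=\frac{a_t-a_{t-1}}K .
\]
With \eqref{eq:res}, this gives $0\le u(\beta_{t+1})-\hat u_{t+1}\le(a_t-a_{t-1})/K+5$. By Lemma~\ref{lem:path}(b), $a_0\ge\Delta(0)\ge0$ and $a_{T-1}\le\Delta(\beta_T)$. The sum telescopes:
\[
\sum_{t=1}^{T-1}\|u(\beta_{t+1})-\hat u_{t+1}\|_1\le5n\Big(T+\frac AK\Big).
\]
By Theorem~\ref{thm:repair}, the copy with parameter $K$ computes $u_T$ in expected time
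\[
n^{1+1/L}(\ln M)^{O(L)}\Big(K\ln(2+1/\epsilon)+\frac{1+\kappa}K\Big).
\]
Since $\kappa\le H$, one of the $O(\ln H)$ copies has $\sqrt{1+\kappa}\le K\le2\sqrt{1+\kappa}$. Finally, $n\le3km$ and $\ln M=O(\ln(mH))$. \qed

\subsection{Proofs for Corollaries~\ref{cor:matrix} and~\ref{cor:library}}\label{app:cor}

For Corollary~\ref{cor:matrix}, put $\delta=\frac12(\max_i\hat v_i-\min_i\hat v_i)\Dist$, so that $\|(P-\hat P)\hat v\|_\infty\le\delta$. Superscripts select the rows used by a policy. We have $\hat v\le r^{\hat\pi}+\gamma P^{\hat\pi}\hat v+\delta$, and hence $\hat v\le v^*+H\delta$. For a deterministic optimal policy $\pi^*$,
\[
\hat g\,c(\pi^*)\le\hat v-r^{\pi^*}-\gamma\hat P^{\pi^*}\hat v\le(I-\gamma P^{\pi^*})\hat v-r^{\pi^*}+\delta .
\]
Multiplying by $(I-\gamma P^{\pi^*})^{-1}$ gives $\hat g\,\Corr(\pi^*)\le\max_i(\hat v_i-v^*_i)+H\delta\le2H\delta$.

For Corollary~\ref{cor:library}, let the predictions be $\hat\pi^1,\dots,\hat\pi^b$. Form the DMDP with states $(i,j)\in\cS\times\{1,\dots,b\}$. Its action $(a,j')$ earns $r_{i,a}$ and moves to $(i',j')$ with probability $p(i'|i,a)$. It has $b^2m$ nonzero transition probabilities, and its optimal value at $(i,j)$ is $v^*_i$. Predict the action $(\hat\pi^j(i),j)$ at $(i,j)$. The switching policy shows that this prediction has error at most $\kappa$. Run PER on this instance, and let $v$ be its current vector. Then $i\mapsto\max_jv_{(i,j)}$ is a subsolution of $\cT$, and it is at least $v^*-\epsilon$ within the stated time. Its greedy policy is then $\epsilon$-optimal. \qed

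\section{Discussions on Future Directions}\label{app:future}

\textbf{The Exponent.} We prove no matching lower bound. Since $\kappa\le H$, a smaller exponent of $\kappa$ would give a worst-case dependence on the horizon below $\sqrt H$. We do not know whether every sparse DMDP can be solved in almost-linear time without a prediction.

\textbf{The Overhead.} The factor $\Gamma$ is large, and we make no claim that PER is practical. It would be valuable to make $\Gamma$ polylogarithmic and to give a finite-precision analysis.

\textbf{Other Models and Predictions.} The extrapolation uses the convexity of $u(\beta)$, which fails in two-player stochastic games. It is also open whether a correction can be charged only by its effect on the transition law, so that overruling an action by a very similar one is almost free.

\renewcommand{\refname}{References (continued)}
\end{document}
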